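# Feature Learning at Finite Width under Structured Covariance: A Product Scaling Law for Stiefel SGD in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws proved for feature-learning networks usually add a time term to a width term, so that extra width cannot make up for short training. We show that the law is different for Stiefel SGD, the two-phase method of Yu, Vural, Tong and Erdogdu for quadratic networks with anisotropic Gaussian inputs. We consider power-law teachers aligned with the covariance and small step sizes: $\eta\operatorname{tr}\Sigma$ must be below an inverse power of the training time, up to logarithms. We determine up to constants the risk of the best readout on the learned features, at every width up to a constant fraction of the teacher rank. Neurons that have not found a teacher direction act as random features. For summable spectra this makes the risk a *product* of a power of the width and a power of the time until the rank floor is reached, and we find the exact constant. For slowly decaying spectra, the additive law holds below width $\operatorname{tr}\Sigma$. Finally, we exhibit aligned teachers on which the method's width exponent is an arbitrarily small fraction of the optimal one.

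**Keywords:** scaling laws, stochastic gradient descent, quadratic network, random features, Stiefel manifold

## 1. Introduction

In solvable models of feature learning, a network acquires teacher directions one at a time. Its risk is the energy of the directions that it has no time to learn or no room to store. For isotropic inputs this gives an additive law in time and width [2, 15]. Recent work also treats the dependence on width and sample size [5], time laws for general quadratic parameterizations [18], and phase retrieval under power-law covariance [3].

Yu, Vural, Tong and Erdogdu [17] extend the additive law to the anisotropic teacher

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\langle\theta_j,\Sigma\theta_j\rangle\big)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\tag{1.1}$$

where $\lambda_i\asymp i^{-\alpha}$ and the eigenvalues of $\Sigma$ satisfy $\sigma_i\asymp i^{-\beta}$. For width $m$ and training time $\tau$, their law is

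$$(\tau/\log d)^{-\frac{2\alpha+2\beta-1}{\alpha+2\beta}}+m^{-(2\alpha+2\beta-1)}.\tag{1.2}$$

To reduce the sample size to the effective dimension $r_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$, they train orthonormal features on a correlation loss and then fit a readout. They state (1.2) for this *Stiefel SGD* when $m\gg d/\operatorname{polylog}d$.

The readout uses all $m$ neurons, including those that training has barely moved. In the isotropic setting with $m\ll d$, such neurons are useless. Under anisotropy they need not be, which leads to our question:

> *What do the neurons that have not yet learned a feature contribute, and what time–width law results?*

Several ingredients are known. The risk of a fixed Gaussian sketch is well understood [4, 11], and a mixed time–width term appears for gradient descent on fixed random features [14]. Noiseless Stiefel dynamics is a form of randomized subspace iteration, whose oversampling analysis is in [6, 7]. Our upper bound uses the graph coordinates of those works and of streaming PCA [1, 8]. Those analyses control Euclidean error. Here we need two-sided bounds on prediction error, for a stochastic update whose effective step depends on the current features.

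### 1.1. Contributions

All results assume aligned teachers and the small-step condition of Section 2.

1. **A two-sided law.** In Section 3.1 we determine the risk up to constants for power-law teachers. The result is non-asymptotic and needs no eigengaps. It removes the width requirement $m\gg d/\operatorname{polylog}d$ and identifies where (1.2) applies.
2. **Exact learning curves.** In Section 3.2 we prove that, in a wide regime, the risk is asymptotically a function of width times a function of time. In a narrow regime we obtain the exact staircase.
3. **A limitation.** In Section 3.3 we show that Stiefel SGD keeps the fastest features, which need not be the most valuable. This can reduce its width exponent by an arbitrary factor.

## 2. Problem Setting

The noise $\epsilon$ is centered, sub-Gaussian and independent of $x$. We normalize $\sigma_1=1$, so $r_{\rm eff}=\operatorname{tr}\Sigma$.

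**Assumption 1 (Alignment and power laws).** *For $j\le r\le d$, $\theta_j$ is the $j$-th eigenvector of $\Sigma$. The sequences $\sigma_i\asymp i^{-\beta}$ and $\lambda_i\asymp i^{-\alpha}$ are nonincreasing, with $\alpha,\beta>0$ and $\alpha+\beta>1/2$.*

Call $s_i=\sigma_i\lambda_i$ the *value* of feature $i$ and $\kappa_i=\sigma_i^2\lambda_i$ its *speed*. Both vanish for $i>r$. Set

$$a=\alpha+\beta,\qquad \mu=\alpha+2\beta,\qquad \gamma=\frac{2a-1}{\mu},\qquad \chi=\frac{2\alpha+\beta-1}{\mu}.$$

**Student network.** The student is $\hat y(x;W,b)=\frac1m\|W^\top x\|^2-b$ with $W\in\mathbb R^{d\times m}$. Its risk is $R(W,b)=\frac12\mathbb E(y-\hat y)^2$.

**Stiefel SGD.** Phase 1 starts from a uniformly random orthonormal $W_0$ and uses one fresh sample per step:

$$\widetilde W=W_t+\tfrac\eta2\,y\,(I-W_tW_t^\top)xx^\top W_t,\qquad W_{t+1}=\widetilde W(\widetilde W^\top\widetilde W)^{-1/2}.\tag{2.1}$$

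This is the update of [17], with normalizing factors absorbed into $\eta$. After $n$ steps the training time is $\tau=\eta n$. Phase 2 fits a matrix $\Omega\in\mathbb R^{m\times m}$ and the bias. We study the excess risk of the best such readout,

$$\mathcal R_n=\min_{\Omega,b}R(W_n\Omega,b)-\tfrac12\mathbb E\epsilon^2 .$$

This is a lower bound for every implementation of Phase 2. Proposition 6 bounds the cost of fitting the readout from samples.

**Width and step-size parameters.** Let $\nu=\nu(m)$ be the solution of

$$\sum_{l=1}^d\frac{\sigma_l}{\sigma_l+\nu}=m.\tag{2.2}$$

For $m$ below a small constant fraction of $d$, we have $\nu\asymp m^{-\beta}$ if $\beta>1$ and $\nu\asymp r_{\rm eff}/m$ if $\beta<1$. We measure the step size by

$$\vartheta=\eta\,r_{\rm eff}\big(\tau^{\mathsf p}+\log^2(n+2)\big),$$

where $\mathsf p=1$ if $\alpha<1$ and $\mathsf p=2$ otherwise. Time $\tau$ can be reached with small $\vartheta$ using $\tilde O(r_{\rm eff}(1+\tau)^{1+\mathsf p})$ samples, whatever the width.

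## 3. Main Results: Risk of Stiefel SGD at finite width

### 3.1. The time–width law

Define

$$\ell=\log\big(e+\nu\tau^{\beta/\mu}\big),\qquad j=1+(\tau/\ell)^{1/\mu},\qquad \Psi=m^{1-2a}+\sum_{i\ge j}i^{-2a}\min(1,\nu i^\beta).$$

**Theorem 1.** *Under Assumption 1 there is $c_0>0$ with the following property. For each $\delta\in(0,1)$ there are $c,C>0$, independent of $d,r,m,\eta,n$, such that if $m\le c_0r$ and $\vartheta\le c$, then with probability at least $1-\delta$,*

$$c\,\Psi\le\mathcal R_n\le C\,\Psi.$$

The first $j$ features have been learned by training. Each later feature is approximated by the remaining neurons, with relative squared error $\min(1,\nu/\sigma_i)$.

**Remark 2.** *Evaluating $\Psi$ gives the following regimes.*

- ***Product law.*** *If $\beta>1$, then*
$$\mathcal R_n\asymp m^{-\beta}(1+\tau)^{-\chi}+m^{-(2a-1)}.$$
*Above the rank floor, doubling the width has the effect of multiplying the time by $2^{\beta/\chi}$. More generally, the first term is $\nu(1+\tau)^{-\chi}$ whenever $2\alpha+\beta>1$ and $\nu(1+\tau)^{\beta/\mu}\le1$.*
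- ***Plateau.*** *If $2\alpha+\beta<1$ and $\nu(1+\tau)^{\beta/\mu}\le1$, then $\mathcal R_n\asymp\nu^{(2a-1)/\beta}$. Training changes the risk by at most a constant factor.*
- ***Additive law.*** *If $\beta<1$ and $m\le r_{\rm eff}$, then*
$$\mathcal R_n\asymp\Big(1+\frac{\tau}{\log(e+\tau+r_{\rm eff}/m)}\Big)^{-\gamma}+m^{-(2a-1)}.$$
*For polylogarithmic $m$ and $\tau$, this is (1.2).*
- ***Nearly full width.*** *If $r=d$ and $m=d/\operatorname{polylog}d$, then already $\mathcal R_0=\tilde O(d^{-\min(\beta,2a-1)})$. At the width assumed in [17, Theorem 4], the features therefore support a vanishing risk before Phase 1 begins. Any non-vanishing excess risk there comes from the readout fit.*

### 3.2. Exact learning curves

In the next two theorems the sequences $(\sigma_i)$ and $(\lambda_i)$ are fixed, and the other parameters vary. We assume Assumption 1, $m\to\infty$, $m\le c_0r$ and $\vartheta\to0$.

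**Theorem 3 (Exact product law).** *If $2\alpha+\beta>1$ and $\nu(1+\tau)^{\beta/\mu}\to0$, then*

$$\mathcal R_n=(1+o_{\mathbb P}(1))\cdot2\nu(m)\cdot\sum_{i\le r}\sigma_i\lambda_i^2\,e^{-2\sigma_i^2\lambda_i\tau}.$$

For example, take $\sigma_i=i^{-\beta}$ and $\lambda_i=i^{-\alpha}$ with $\beta>1$, $m=o(r)$ and $1\ll\tau\ll m^\mu$. Replacing the sums by integrals gives

$$\mathcal R_n\sim\frac{2\Gamma(\chi)}{\mu}\Big(\frac{\pi/\beta}{\sin(\pi/\beta)}\Big)^{\beta}m^{-\beta}(2\tau)^{-\chi}.$$

**Theorem 4 (Exact staircase).** *Let $\beta<1$, $m=o(r_{\rm eff})$ and $2\tau/\log(r_{\rm eff}/m)\to t\in(0,\infty)$, where $t\kappa_i\ne1$ for all $i$. Then $\mathcal R_n\to\sum_{i:\,t\kappa_i<1}s_i^2$ in probability.*

Thus the search phase lasts a time proportional to $\log(r_{\rm eff}/m)$, and it disappears as the width reaches $r_{\rm eff}$.

### 3.3. Selection by speed

Under Assumption 1, the fastest features are also the most valuable. We now keep alignment but allow any order.

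**Theorem 5.** *Fix sequences $0<\sigma_i\le1$ and $s_i\ge0$ with $\sum s_i^2<\infty$, and let $r=d\to\infty$. Fix $m$, and suppose that the $m$-th largest speed exceeds the next one. Let $A$ be the set of the $m$ fastest features. If $\vartheta\to0$ (with $\mathsf p=1$) and $\tau/\log(2r_{\rm eff})\to\infty$, then $\mathcal R_n\to\sum_{i\notin A}s_i^2$ in probability.*

*In particular, fix an integer $p\ge2$. Let $\sigma_i\asymp i^{-\beta}$ and $s_i\asymp i^{-a}$, except that $s_{u^p}\asymp u^{-a}$ for $u\in\mathbb N$, and suppose that the speeds are distinct. The best width-$m$ network has excess risk $\asymp m^{-(2a-1)}$, while the limit above is*

$$\asymp m^{-(2a-1)\frac{a+\beta}{a+p\beta}}.$$

### 3.4. Fitting the readout

**Proposition 6.** *In either setting above, let Phase 2 minimize the unregularized squared loss on $n_2\ge C_\delta m^2$ fresh samples. With probability at least $1-\delta$, the excess risk of its output lies in $[\mathcal R_n,\ \mathcal R_n+C_\delta m^2/n_2]$.*

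For $\beta<1$ and polylogarithmic width and time, the complete algorithm therefore follows (1.2) with $\tilde O(r_{\rm eff})$ samples. In general, $n_2\gtrsim m^2/\Psi$ samples suffice for the output to obey Theorem 1.

## 4. Conclusion

Under anisotropy, untrained neurons contribute to the prediction. For Stiefel SGD with small steps and aligned power-law teachers, this produces a regime in which time and width multiply. The additive law holds when the network is too narrow for random features to help.

**Open problems.** We do not treat misaligned teachers, for which spherical dynamics can already fail with one neuron [12]. We also do not treat $\eta\tau r_{\rm eff}\gg1$, where gradient noise may reshape the untrained neurons. The optimal sample size of Phase 2 for wide networks remains open.

## Appendix A. Preliminaries for Proofs

**Proof organization.** Appendix A reduces the risk to a projection and analyzes the initialization. Appendix B proves an upper and a lower bound for the stochastic dynamics. Appendix C derives the main results.

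**Notation.** We work in the eigenbasis of $\Sigma$, with $S=\operatorname{diag}(s_i)$ and $K=\operatorname{diag}(\kappa_i)$. Then $x=\Sigma^{1/2}g$ for a standard Gaussian $g$, and $y=\sum_is_i(g_i^2-1)+\epsilon$. With $\xi=\eta y/2$,

$$\mathbb E[\xi xx^\top]=\eta K,\qquad\|\xi\|_{L^p}\le Cp\eta.$$

We use Hölder's inequality with Gaussian moment equivalence [9] without further comment. For $p\ge2$, the $L^p$ norm is at most $C\sqrt p$ times the $L^2$ norm for linear functions of $g$, including vector-valued ones. For quadratics the factor is $Cp$. We write $\mathbb E_t$ for expectation over the next sample, $\nu_-=\min(\nu,1)$ and $\nu_+=\max(\nu,1)$.

**Risk as a projection.** Let $\Pi$ be the orthogonal projector onto $\Sigma^{1/2}\operatorname{span}W_n$, and let $Q=I-\Pi$. A readout has excess risk $\|S-M\|_F^2+\frac12(b-\operatorname{tr}M)^2$, where $M$ ranges over the positive semidefinite matrices with $M=\Pi M\Pi$. Hence

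$$\mathcal R_n=\|S-\Pi S\Pi\|_F^2=2\|QS\|_F^2-\|QSQ\|_F^2,\qquad \sum_is_i^2Q_{ii}\le\mathcal R_n\le2\sum_is_i^2Q_{ii}.\tag{A.1}$$

**Evolution of the span.** Put $w=W_t^\top x$. Then $\widetilde W=W_t(I-\xi ww^\top)+\xi xw^\top$. If $\xi|w|^2\ne1$, multiplying on the right by $(I-\xi ww^\top)^{-1}$ gives

$$\operatorname{span}W_{t+1}=(I+\tilde\xi xx^\top)\operatorname{span}W_t,\qquad\tilde\xi=\frac{\xi}{1-\xi|W_t^\top x|^2}.\tag{A.2}$$

**The parameter $\nu$.** Under Assumption 1, for each fixed $u>0$ and $d\ge2\max(u,2)m$,

$$m\nu\le r_{\rm eff},\qquad \sigma_{2m}\le\nu,\qquad\sum_{l>um}\sigma_l\asymp_u m\nu.\tag{A.3}$$

The first two claims follow directly from (2.2). The same equation gives $\sum_{l>2m}\sigma_l\le2m\nu$ and $\sum_{l>m/2}\sigma_l\ge m\nu/2$. Power-law tails starting at different fixed multiples of $m$ are comparable, which proves the third claim.

**Initialization.** We may write $\operatorname{span}W_0=\operatorname{span}Z$, where $Z\in\mathbb R^{d\times m}$ is standard Gaussian with rows $Z_l$. For a large constant $L$, set

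$$k=\lfloor m/L\rfloor,\qquad A=\{1,\dots,k\},\qquad B=A^c,\qquad \mathsf M=Z_B^\top\Sigma_BZ_B.$$

**Lemma 7.** *Let $m\le c_0d$. With probability tending to one as $m\to\infty$, uniformly in $d$,*

$$\|\nu Z_A\mathsf M^{-1}Z_A^\top-I\|\le\varepsilon_L:=CL^{-1/2},$$

*where $C$ does not depend on $L$.*

*Proof.* Let $\mathsf A\succeq0$, and let $Z'$ be standard Gaussian with $k'$ columns. Bernstein's inequality and a $1/4$-net [10] give

$$\mathbb P\big(\|Z'^\top\mathsf AZ'-(\operatorname{tr}\mathsf A)I\|>u\big)\le2\cdot9^{k'}\exp\big(-c\min(u^2/\|\mathsf A\|_F^2,\ u/\|\mathsf A\|)\big).\tag{A.4}$$

Apply this separately to the even and the odd indices $l>L_0m$, with weights $\sigma_l$ and a large constant $L_0$. Each family has trace at least $cm\nu$, and its ratio of trace to norm is at least $cL_0m$. So with probability $1-o(1)$, both Gram matrices dominate $cm\nu I$. On this event, $\mathsf M$ and every $\mathsf M_l=\mathsf M-\sigma_lZ_lZ_l^\top$ have inverse of norm at most $C/(m\nu)$.

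We now use the standard leave-one-out argument [16]. Let $T=\operatorname{tr}\mathsf M^{-1}$ and $T_l=Z_l^\top\mathsf M_l^{-1}Z_l$. The Sherman–Morrison formula gives

$$m=\sum_{l\in B}\frac{\sigma_lT_l}{1+\sigma_lT_l}.$$

Given $\mathsf M_l$, the variable $T_l$ has mean $\operatorname{tr}\mathsf M_l^{-1}$ and variance $2\|\mathsf M_l^{-1}\|_F^2$. Also $|\operatorname{tr}\mathsf M_l^{-1}-T|\le\|\mathsf M_l^{-1}\|$. Therefore, on the event above, $\sum_{l\in B}\sigma_l|T_l-T|$ has expectation at most $C\operatorname{tr}\Sigma_B/(\nu\sqrt m)\le C_L\sqrt m$.

Put $\mathsf N(t)=\sum_{l\le d}\sigma_lt/(1+\sigma_lt)$. We have shown that $|\mathsf N(T)-m|\le k+o_{\mathbb P}(m)$. The function $\mathsf N$ is increasing, with $\mathsf N(1/\nu)=m$. By (A.3), $t\mathsf N'(t)\ge cm$ on $[1/(2\nu),2/\nu]$. Hence $|\nu T-1|\le C/L$ with probability $1-o(1)$.

Finally, apply (A.4) conditionally on $Z_B$, with $\mathsf A=\mathsf M^{-1}$, $Z'=Z_A^\top$ and $u=CL^{-1/2}/\nu$. ∎

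On the event of Lemma 7, define $F_0=Z_B\mathsf M^{-1}Z_A^\top(Z_A\mathsf M^{-1}Z_A^\top)^{-1}$. Its graph $\{(u,F_0u):u\in\mathbb R^A\}$ lies in $\operatorname{span}W_0$, and

$$F_0^\top\Sigma_BF_0=(Z_A\mathsf M^{-1}Z_A^\top)^{-1}\preceq(1+2\varepsilon_L)\nu I.\tag{A.5}$$

## Appendix B. Stochastic dynamics

### B.1. Upper bound through a graph inside the feature space

This subsection does not use power laws. Let $A$ be any index set, $B=A^c$ and $\bar\kappa=\max_B\kappa_l$. Assume that $\Delta_i:=\kappa_i-\bar\kappa\ge0$ for all $i\in A$.

For $F\in\mathbb R^{B\times A}$ with columns $F_i$, write $|w|_\Sigma^2=w^\top\Sigma_Bw$ and

$$f_i=|F_i|_\Sigma^2,\qquad\rho=\sum_{l\in B}\sigma_l^2+\sum_{i\in A}\sigma_if_i.$$

**Lemma 8.** *Condition on $W_0$, and let the graph of $F_0$ lie in $\operatorname{span}W_0$. Let $\bar\rho\ge\rho(F_0)/\delta$ and $D=r_{\rm eff}+\bar\rho$. Suppose that $\eta D(\tau+\log^2(e+n/\delta))\le c$. Define*

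$$\bar Y=\Sigma_B^{1/2}e^{\tau K_B}F_0e^{-\tau K_A}\Sigma_A^{-1/2}.$$

*There are an event $\mathcal G$ of probability at least $1-C\delta$ and random vectors $N_i$ such that, on $\mathcal G$, $Qe_i=-Q(\bar Y_i+N_i)$ for all $i\in A$. Moreover,*

$$\mathbb E[|N_i|^2;\mathcal G]\le C\eta\tau D\,\frac{f_i(0)}{\sigma_i}e^{-2\Delta_i\tau}+C\eta\bar\rho\min(\tau,1/\Delta_i).$$

*Proof.* **The recursion.** Put $h=x_B-Fx_A$, $v=x_A+F^\top x_B$ and $q=|W_t^\top x|^2-v^\top x_A$. By Sherman–Morrison, the map (A.2) sends the graph of $F$ to the graph of

$$F+\frac{\xi}{1-\xi q}\,hv^\top,$$

provided the denominators are nonzero. Note that $\mathbb E_t|h|_\Sigma^2=\rho$ and $\mathbb E_tv_i^2=\sigma_i+f_i$.

Stop the process when $\rho$ first exceeds $\bar\rho$. Before that time, $\bar q=\mathbb E_tq$ satisfies $|\bar q|\le r_{\rm eff}$. The fluctuation $\varphi=|q-\bar q|+\big||x|^2-r_{\rm eff}\big|$ satisfies $\|\varphi\|_{L^p}\le Cp\sqrt D$.

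Call a step *good* if $|\xi|r_{\rm eff}\le1/4$ and $|\xi|\varphi\le1/4$. On a good step, all denominators are at least $1/2$. Since $\|\xi(r_{\rm eff}+\varphi)\|_{L^p}\le Cp^2\eta D$, Markov's inequality with $p\asymp\log(e+n/\delta)$ bounds the probability of a bad step by $\delta/n$.

Define $F_{t+1}=F_t+\zeta hv^\top$, where $\zeta=\xi(1-\xi q)^{-1}\mathbf 1_{\rm good}$. Until the first bad step, the graph of $F_t$ lies in $\operatorname{span}W_t$.

**One-step bounds.** Let $\zeta_0=\xi(1-\xi\bar q)^{-1}\mathbf 1\{|\xi|r_{\rm eff}\le1/4\}$. Checking good and bad steps separately gives

$$|\zeta|\le2|\xi|,\qquad|\zeta-\zeta_0|\le C\xi^2\varphi,\qquad|\zeta_0-\xi|\le C\xi^2r_{\rm eff}.$$

Given the past, $\zeta_0$ is a function of $y$, so it is even in each coordinate of $x$. Hence $\mathbb E_t[\zeta_0xx^\top]$ is diagonal, with entries $\eta\kappa_l+O(\eta^2r_{\rm eff})$. It follows that $\mathbb E_t[\zeta_0hv_i]$ differs from $\eta(K_B-\kappa_i)F_i$ by at most $C\eta^2r_{\rm eff}\sqrt{f_i}$ in the norm $|\cdot|_\Sigma$. Replacing $\zeta_0$ by $\zeta$ changes this expectation by at most $C\eta^2\sqrt{D\rho(\sigma_i+f_i)}$. Therefore

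$$F_{t+1,i}=e^{\eta(K_B-\kappa_i)}F_{t,i}+\Xi_i,\qquad|\mathbb E_t\Xi_i|_\Sigma\le C\eta^2\sqrt{D\mathsf e_i},\qquad\mathbb E_t|\Xi_i|_\Sigma^2\le C\eta^2\mathsf e_i,$$

where $\mathsf e_i=Df_i+\rho\sigma_i$.

The $i$-th column of $F_t-e^{\eta tK_B}F_0e^{-\eta tK_A}$ obeys the same recursion and starts from zero. Let $U_t$ denote either this column or $F_{t,i}$. Expanding the square and applying AM–GM to the cross term gives

$$\mathbb E_t|U_{t+1}|_\Sigma^2\le e^{-2\eta\Delta_i}(1+C\eta^2D)|U_t|_\Sigma^2+C\eta^2(Df_i+\rho\sigma_i).\tag{B.1}$$

**Iteration.** Take $U=F_i$ and sum with weights $\sigma_i$. This gives $\mathbb E_t\rho_{t+1}\le(1+C\eta^2D)\rho_t$. Since $n\eta^2D\le c$, the supermartingale maximal inequality shows that the process stops by time $n$ with probability at most $C\delta$. Let $\mathcal G$ be the event that there is neither a stop nor a bad step.

Iterating (B.1) for $F_i$, on the event of no earlier stop, yields

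$$\mathbb Ef_i(t)\le Cf_i(0)e^{-2\eta t\Delta_i}+C\eta\bar\rho\sigma_i\min(\tau,1/\Delta_i).$$

Insert this into (B.1) for the difference column, and let $N_i=\Sigma_B^{1/2}U_n/\sqrt{\sigma_i}$. Iteration gives the stated bound. Finally, on $\mathcal G$ the vector $e_i+\bar Y_i+N_i$ lies in the range of $\Pi$, so $Q$ annihilates it. ∎

### B.2. Lower bound through a clipped metric

Return to Assumption 1 and the sets $A,B$ of Lemma 7. Define $H=\operatorname{diag}(\omega_l)$ by

$$\omega_l=\min(\sigma_l,\nu/L)\quad(l\in A),\qquad\omega_l=\sigma_l\quad(l\in B).$$

By (A.3), $\omega_l\asymp_L\min(\sigma_l,\nu)$. Let $P_t$ be the orthogonal projector onto $H^{1/2}\operatorname{span}W_t$, and let $P=P_n$. We have

$$\frac{\Pi_{ii}}{1-\Pi_{ii}}=\sup_{w\in\operatorname{span}W_n}\frac{\sigma_iw_i^2}{\sum_{l\ne i}\sigma_lw_l^2},$$

and the analogous formula holds for $P$. Since $H\preceq\Sigma$,

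$$\frac{1-Q_{ii}}{Q_{ii}}\le\frac{\sigma_i}{\omega_i}\cdot\frac{P_{ii}}{1-P_{ii}}.\tag{B.2}$$

The purpose of clipping is to bound the noise in terms of $r_{\rm eff}$ alone, at every width.

**Lemma 9.** *Condition on an initialization satisfying Lemma 7, and let $\vartheta\le c_{L,\delta}$. There is an event $\mathcal G'$ of probability at least $1-\delta$ such that, for all $i\in A$,*

$$\mathbb E[P_{ii};\mathcal G']\le(1+\varepsilon_L+C_L\vartheta)\,p_i,\qquad p_i:=\frac{\omega_i}{\nu}e^{2\kappa_i\tau}.$$

*Proof.* Constants in this proof may depend on $L$. Put

$$u=H^{1/2}x,\quad v=H^{-1/2}x,\quad u^\perp=(I-P_t)u,\quad v^\parallel=P_tv,\quad \psi=|W_t^\top x|^2+|u||v^\parallel|.$$

**Moments.** We have $\operatorname{Cov}u\preceq C\nu_-\Sigma$ and $\operatorname{Cov}v\preceq C(I+\Sigma/\nu)$. Using $m\nu\le r_{\rm eff}$,

$$\mathbb E_t|u|^2\le C\nu_-r_{\rm eff},\qquad\mathbb E_t|v^\parallel|^2\le Cr_{\rm eff}/\nu,\qquad\mathbb E_t|W_t^\top x|^2\le\min(m,r_{\rm eff})\le r_{\rm eff}/\nu_+.$$

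Thus $\|\psi\|_{L^p}\le Cp\,r_{\rm eff}/\sqrt{\nu_+}$. With $\pi_i=(P_t)_{ii}+\omega_i/\nu$, we also have

$$\mathbb E_t(u_i^\perp)^2\le2\sigma_i\omega_i+C\nu_-(P_t)_{ii}\le C\nu\pi_i,\qquad\mathbb E_t(v_i^\parallel)^2\le C\pi_i/\nu_-.$$

Call a step good if $|\xi|\psi\le1/2$. Let $\mathcal G'$ be the event that all steps are good. As in Lemma 8, $\mathbb P(\mathcal G')\ge1-\delta$.

**One step.** By (A.2), the range of $P_t$ is multiplied by $I+\tilde\xi uv^\top$. On a good step its image is the graph, over the range of $P_t$, of

$$X=\zeta u^\perp(v^\parallel)^\top,\qquad\zeta=\frac{\xi}{1-\xi(|W_t^\top x|^2-v^\top P_tu)}.$$

Since $X$ has rank one, the subspace rotates in a single plane, and

$$P_{t+1}=P_t+\frac{X+X^\top+XX^\top-X^\top X}{1+\|X\|^2}.$$

The coefficient $\zeta'=\zeta(1+\|X\|^2)^{-1}\mathbf 1_{\rm good}$ satisfies $|\zeta'-\xi|\le C\xi^2\psi$ on every step. Consequently,

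$$(P_{t+1})_{ii}\mathbf 1_{\rm good}\le(P_t)_{ii}+2\xi u_i^\perp v_i^\parallel+C\xi^2\psi|u_i^\perp v_i^\parallel|+4\xi^2|v^\parallel|^2(u_i^\perp)^2.$$

Because $H$ commutes with $K\succeq0$,

$$\mathbb E_t[\xi u_i^\perp v_i^\parallel]=\eta(KP_t-P_tKP_t)_{ii}\le\eta\kappa_i(P_t)_{ii}.$$

By the moment bounds and $\nu/\nu_-=\nu_+$, each of the last two terms has expectation at most $C\eta^2r_{\rm eff}\pi_i$. Hence

$$\mathbb E_t[(P_{t+1})_{ii}\mathbf 1_{\rm good}]\le(1+2\eta\kappa_i+C\eta^2r_{\rm eff})(P_t)_{ii}+C\eta^2r_{\rm eff}\,\omega_i/\nu.$$

Finally, $(P_0)_{ii}\le\omega_iZ_i^\top\mathsf M^{-1}Z_i\le(1+\varepsilon_L)\omega_i/\nu$. Iterating, with $n\eta^2r_{\rm eff}\le C\vartheta$, proves the claim. ∎

## Appendix C. Proofs of the main results

In C.1–C.3 we condition on the event of Lemma 7 and apply Lemma 8 to the matrix $F_0$ in (A.5). By (A.3),

$$\rho(F_0)\le\sigma_k\operatorname{tr}\Sigma_B+2\nu\sum_{i\le k}\sigma_i\le C_L\nu\min(m,r_{\rm eff})\le C_L\nu_-r_{\rm eff}.$$

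We may therefore take $\bar\rho=C_L\nu_-r_{\rm eff}/\delta$. Then

$$|\bar Y_i|^2\le(1+2\varepsilon_L)\frac{\nu}{\sigma_i}e^{-2\Delta_i\tau},\qquad\mathbb E[|N_i|^2;\mathcal G]\le C\vartheta\frac{\nu}{\sigma_i}e^{-2\Delta_i\tau}+C\eta r_{\rm eff}\nu_-\min(\tau,1/\Delta_i).\tag{C.1}$$

We also need

$$\eta r_{\rm eff}\sum_{i\le r}s_i^2\min(\tau,1/\kappa_i)\le C\vartheta(1+\tau)^{-\gamma}.\tag{C.2}$$

To see this, split the sum at $i=(1+\tau)^{1/\mu}$. It is $O((1+\tau)^{1-\gamma})$ if $\alpha<1$ and $O(\log(2+\tau))$ otherwise. Since $\gamma<2$, both cases give (C.2).

### C.1. Proof of Theorem 1

The Eckart–Young theorem gives $\mathcal R_n\ge cm^{1-2a}$, and always $\mathcal R_n\le\|S\|_F^2$. This settles bounded $m$, so assume that $m$ is large.

Put $\phi(i)=i^{-2a}\min(1,\nu i^\beta)$ and $\Phi(j)=\sum_{i\ge j}\phi(i)$. Rescaling the argument of either function by a constant changes its value by at most a constant factor, uniformly in $\nu$. Also $\Phi(j)\ge cj\phi(j)$.

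**Upper bound.** For a small constant $c_1$ and $i\le c_1m$, we have $2\Delta_i\ge\kappa_i$. Combine (A.1), (C.1), (C.2) and $Q_{ii}\le1$ to get

$$\mathbb E[\mathcal R_n;\mathcal G]\le Cm^{1-2a}+C\sum_{i\le c_1m}i^{-2a}\min(1,\nu i^\beta e^{-\kappa_i\tau})+C\nu_-(1+\tau)^{-\gamma}.$$

The last term is at most $Cj\phi(j)$. For any constant $c_2>0$, the indices $i\ge c_2j$ contribute at most $C\Phi(j)$.

If $c_2$ is small and $i<c_2j$, then $j\le2(\tau/\ell)^{1/\mu}$ and $\kappa_i\tau\ge\ell+c(j/i)^\mu$. Since $\nu j^\beta\le Ce^\ell$, these indices contribute at most

$$C\min(1,\nu j^\beta)\sum_{i<j}i^{-2a}e^{-c(j/i)^\mu}\le Cj\phi(j).$$

Markov's inequality gives the upper bound.

**Lower bound.** We claim that $p_i\le e/L$ for $C_3j\le i\le k$, if $C_3=C_3(L)$ is large. For such $i$ we have $2\kappa_i\tau\le\varepsilon\ell$, where $\varepsilon\to0$ as $C_3\to\infty$. If $\ell\le1/\varepsilon$, the claim follows from $\omega_i\le\nu/L$. Otherwise $\nu j^\beta\ge(e^\ell-e)/\ell$, so

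$$p_i\le\frac{\sigma_i}{\nu}e^{\varepsilon\ell}\le\frac{C\ell e^{\varepsilon\ell}}{e^\ell-e}\le\frac1L.$$

By Lemma 9, $\mathbb P(P_{ii}>1/2,\ \mathcal G')\le4e/L$ for these indices. Take $L\ge C/\delta$. By Markov's inequality, with probability at least $1-2\delta$, the indices with $P_{ii}\le1/2$ carry at least half of $\sum_{C_3j\le i\le k}\phi(i)$. For each of them, (B.2) gives

$$Q_{ii}\ge\frac{\omega_i}{2\sigma_i}\ge c_L\min(1,\nu i^\beta).$$

Thus $\mathcal R_n\ge c\,(\Phi(C_3j)-Cm^{1-2a})$. Combining this with the rank floor gives $\mathcal R_n\ge c\Psi$. Rescaling $\delta$ completes the proof. ∎

### C.2. Proof of Theorem 3

Put $t_i=\nu e^{-2\kappa_i\tau}/\sigma_i$, $\mathsf P=\sum_is_i^2t_i$ and $j_\tau=(1+\tau)^{1/\mu}$. We must show that $\mathcal R_n/\mathsf P\to2$. The hypothesis and (A.3) give $j_\tau=o(m)$, so $\mathsf P\asymp\nu j_\tau^{1-2\alpha-\beta}$.

Fix $\varepsilon>0$ and set $\delta=\varepsilon$. First choose $L'$ so that $J=\{i:j_\tau/L'\le i\le L'j_\tau\}$ carries at least a $1-\varepsilon$ fraction of $\mathsf P$. On $J$, $\kappa_i\tau$ is bounded and $\nu/\sigma_i\to0$. Then choose $L$ so that $\varepsilon_L\le\varepsilon$ and $p_i\le\varepsilon$ on $J$. Eventually $J\subset A$, and $\bar\kappa\tau\to0$.

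Below, $C$ does not depend on $\varepsilon$, and $S_{J'}$ denotes the restriction of $S$ to the indices in $J'$.

**Upper bound.** By (A.3), $\|S_B\|_F^2=o(\mathsf P)$. By (C.1) and (C.2), on $\mathcal G$ we have $\sum_As_i^2|N_i|^2=o_{\mathbb P}(\mathsf P)$. Hence on $\mathcal G$, for every index set $J'$,

$$\|QS_{J'}\|_F^2\le(1+2\varepsilon)\sum_{i\in J'}s_i^2t_i+o_{\mathbb P}(\mathsf P).\tag{C.3}$$

**The quadratic term in (A.1).** By (A.5), the columns of $\bar Y$ indexed by $J$ form a matrix $\bar Y_J$ with $\|\bar Y_J\|^2\le C\max_J\nu/\sigma_i\to0$. Therefore

$$\|QSQ\|_F\le\|\bar Y_J\|\,\|S_JQ\|_F+\Big(\sum_Js_i^2|N_i|^2\Big)^{1/2}+\|QS_{J^c}\|_F\le\big(C\sqrt\varepsilon+o_{\mathbb P}(1)\big)\sqrt{\mathsf P}.$$

**Lower bound.** Let $X_i=Q_{ii}/t_i$. Since $p_it_i=\omega_i/\sigma_i$, inequality (B.2) reads $P_{ii}/(1-P_{ii})\ge p_i(1/X_i-t_i)$. Rearranging gives

$$\frac{P_{ii}}{p_i}\ge\frac1{X_i+p_i}-t_i.$$

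By Lemma 9, $\mathbb E[(X_i+\varepsilon)^{-1};\mathcal G']\le1+C\varepsilon$ for all $i\in J$, eventually.

Let $\bar X$ be the average of the $X_i$ over $J$, with weights proportional to $s_i^2t_i$. Put $U=(\bar X+\varepsilon)^{-1}$. Convexity gives $\mathbb E[U;\mathcal G']\le1+C\varepsilon$. By (C.3), $U\ge1-C\varepsilon$ with probability at least $1-C\varepsilon$. Together these imply $\mathbb E[(U-1)_+;\mathcal G']\le C\varepsilon$. So $\bar X\ge1-C\sqrt\varepsilon$ with probability at least $1-C\sqrt\varepsilon$.

Since $\varepsilon$ is arbitrary, $\|QS\|_F^2/\mathsf P\to1$ and $\|QSQ\|_F^2/\mathsf P\to0$ in probability. Now apply (A.1). ∎

### C.3. Proof of Theorem 4

Here $\nu\asymp r_{\rm eff}/m\to\infty$ and $\bar\kappa\to0$. Fix $i$.

If $t\kappa_i>1$, then $\nu e^{-2\Delta_i\tau}\to0$, and (C.1) gives $Q_{ii}\to0$ in probability.

If $t\kappa_i<1$, then $p_i\to0$. Eventually $H=\Sigma$ and $P=\Pi$, so Lemma 9 gives $\Pi_{ii}\to0$ in probability.

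Thus $\Pi e_i\to e_i$ in the first case and $\Pi e_i\to0$ in the second. Since $\sum s_i^2<\infty$, the matrix $\Pi S\Pi$ converges in Frobenius norm to the restriction of $S$ to $\{i:t\kappa_i>1\}$. The claim follows from (A.1). ∎

### C.4. Proof of Theorem 5

Apply Lemma 8 to the set $A$ of the $m$ fastest features, with $F_0=Z_BZ_A^{-1}$. Since $m$ is fixed, $f_i(0)$ and $\rho(F_0)$ are $O_{\mathbb P}(r_{\rm eff})$. Each $\Delta_i$ is bounded away from zero. The hypotheses then give $\bar Y_i\to0$ and $N_i\to0$ in probability, so $Q_{ii}\to0$ for $i\in A$. As $\Pi$ has rank $m$, it converges to the coordinate projector on $A$, and (A.1) gives the limit.

In the example, the $i$-th largest value is $\asymp i^{-a}$. The Eckart–Young theorem therefore gives the optimal risk $\asymp m^{1-2a}$. The $m$-th largest speed is $\asymp m^{-(a+\beta)}$, whereas feature $u^p$ has speed $\asymp u^{-(a+p\beta)}$.

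Put $u_*=m^{(a+\beta)/(a+p\beta)}$. Feature $u^p$ is kept if $u\le cu_*$ and omitted if $u\ge Cu_*$. The omitted features of this form contribute $\asymp u_*^{1-2a}$, and all other omitted features contribute $O(m^{1-2a})$. ∎

### C.5. Proof of Proposition 6

Condition on $W_n$. The readouts form a closed convex cone in the space $\mathcal L$ of even polynomials of degree at most two in $W_n^\top x$. This space has dimension $d_{\mathcal L}\le2m^2$. The $L^2$ projection of $y$ onto $\mathcal L$ is $f_*=\langle\Pi S\Pi,gg^\top-I\rangle$, which belongs to the cone. Hence the output $\hat f$ has excess risk $\mathcal R_n+\frac12\|\hat f-f_*\|_{L^2}^2$.

We use the following consequence of [13, Theorem 1.1]. Suppose that $\mathbb Ef^4\le h^2(\mathbb Ef^2)^2$ on a $d_{\mathcal L}$-dimensional function space, and that $n_2\ge Ch^2(d_{\mathcal L}+\log(2/\delta))$. Then with probability at least $1-\delta$, every $f$ in the space has empirical second moment at least $\frac12\mathbb Ef^2$. For quadratics, hypercontractivity gives the hypothesis with $h=9$.

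Let $\mathbf f$ be the vector of an orthonormal basis of $\mathcal L$, and let $V$ be the empirical mean of $(y-f_*)\mathbf f$. Then $\mathbb EV=0$, and Cauchy–Schwarz gives $\mathbb E|V|^2\le Cm^2/n_2$. Comparing the empirical losses of $\hat f$ and $f_*$ yields

$$\tfrac12\|\hat f-f_*\|_{L^2}^2\le2|V|\,\|\hat f-f_*\|_{L^2}.$$

Markov's inequality and a rescaling of $\delta$ finish the proof. ∎
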